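# AN ACCELERATED FEASIBLE DIRECTION ALGORITHM SOLVING SMOOTH CONVEX PROGRAMS WITH Õ(√m + 1/√ε) LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We give a feasible direction algorithm for minimizing a convex function under $m$ convex inequality constraints. All the functions are supposed to have Lipschitz gradients in $\mathbb R^n$. A strictly feasible point must be known, with bounds on the Lipschitz constants, on the initial error and on the distance to a solution. An iteration evaluates the gradients once and solves one linear system of the kind introduced by Herskovits. The functions are evaluated at strictly feasible points only.

We prove that an accuracy $\varepsilon$ is reached in $O(\sqrt m+\varepsilon^{-1/2})$ iterations, up to logarithmic factors, the coefficient of the second term depending on the bounds just mentioned. The iteration counts of path following for linear programming and of accelerated unconstrained minimization are thus added, whereas nesting the two methods multiplies them. Second derivatives, self-concordance and linear independence of the constraint gradients are not required. For a strongly convex objective, $\varepsilon^{-1/2}$ is replaced by the square root of a condition number.

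## 1. INTRODUCTION AND PRELIMINARIES

The smooth convex programming problem is

$$\min_x f(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,m,\tag{1.1}$$

where $m\ge 1$, and $f$ and the $g_i$ are convex functions with Lipschitz gradients in $\mathbb R^n$.

This problem has two sources of difficulty. The functions have a curvature that first derivatives reveal only gradually, and the active constraints are unknown. Each difficulty, taken alone, has a classical treatment.

Without constraints, Nesterov's accelerated method [14] reaches an accuracy $\varepsilon$ with $O(\varepsilon^{-1/2})$ gradients. In large dimension this order cannot be improved [13,14].

Without curvature, path following methods need $O(\sqrt m\,\ln(1/\varepsilon))$ linear systems [17]. They extend to nonlinear problems when a self-concordant barrier is available [15], which is not the case for general $f$ and $g_i$.

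When both difficulties are present, an accelerated method can be built on quadratic programming subproblems, as in Nesterov [14] and Zhang and Lan [19]. The number of gradients is then of optimal order. However, solving each subproblem by path following gives a bound of order $\sqrt m\cdot\varepsilon^{-1/2}$ linear systems, up to logarithms. Solving them by a first order method gives $O(1/\varepsilon)$ matrix-vector products, with a factor depending on the size of the constraint gradients [19].

Feasible iterates can be obtained from quadratically constrained subproblems [3,4], or from gauge functions and line searches, which are compatible with acceleration [11].

Interior methods have also been studied for functions that are not self-concordant. Monteiro, Sicre and Svaiter [12] combine path following and proximal steps. Hinder and Ye [8] obtain $O(\varepsilon^{-2/3})$ trust region steps for convex problems satisfying regularity conditions. Both approaches use second order information.

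Herskovits [6] proposed to dispense with inequality constrained subproblems and with active set strategies. His iteration uses first derivatives, solves linear systems in which every constraint has a weight, and deflects the direction to preserve feasibility. This idea is the origin of the QP-free methods [16,7]. These works do not bound the number of iterations. They leave open whether replacing a subproblem by a few linear systems saves work, or only spreads it over more iterations.

We show that, for problem (1.1), the saving is real. We state an algorithm with one gradient evaluation and one linear system per iteration, which needs

$$\tilde O\left(\sqrt m+R\sqrt{\frac{L+K\Delta}{\varepsilon}}\right)\tag{1.2}$$

iterations from a strictly feasible point. Here $R$ bounds the distance to a solution and $\Delta$ the initial error. The constants $L$ and $K$ bound the curvature of $f$ and of the constraints, each constraint being divided by its initial slack. These four numbers are supposed known. The sizes of the gradients appear only in a logarithm. We know of no earlier additive bound of this form, even for linear constraints.

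Several known ideas enter the construction, besides the linear system of [6] and the momentum of [14]. The motion is damped by the Hessian of a barrier, in the spirit of the dynamical systems of [1,2]. Linearizations of the constraints are aggregated, as in bundle methods [9]. Exponential weights are used, as in the exponential multiplier method [18]. An accelerated step that proves too long is shortened instead of being recomputed, as in [5].

Section 2 states the algorithm, and Section 3 proves (1.2). Strongly convex objectives and linear equality constraints are treated in Section 4. Section 5 compares the result with other bounds.

### NOTATIONS

The Euclidean norm is $|\cdot|$, and the maximum norm is $|\cdot|_\infty$. We call $\Omega$ the feasible region and $f^*$ the optimal value. The symbol $\tilde O$ hides logarithmic factors, and $C$ denotes absolute constants. A superscript $+$ marks the value of a quantity after one iteration. Arithmetic is exact, and $1/0=+\infty$.

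### DEFINITIONS

**Definition 1.1:** A point $x$ is "strictly feasible" if $g_i(x)<0$ for all $i$. It is an "$\varepsilon$-solution" if, in addition, $f(x)-f^*\le\varepsilon$.

**Definition 1.2:** An affine function $\ell$ is a "cut" of $g_i$ if $\ell\le g_i$ in $\mathbb R^n$.

Linearizations of $g_i$ are cuts, and so are their convex combinations.

## 2. STATEMENT OF THE ALGORITHM

We suppose that (1.1) has a solution $x^*$. We are given a strictly feasible point $x^0$, numbers $R,\Delta>0$ and $L,K\ge0$, and an accuracy $\varepsilon\in(0,\Delta]$, such that:

- $|x^0-x^*|\le R$ and $f(x^0)-f^*\le\Delta$;
- $\nabla f$ is $L$-Lipschitz in $\mathbb R^n$;
- each $\nabla g_i/|g_i(x^0)|$ is $K$-Lipschitz in $\mathbb R^n$.

We put $G=\max_i|\nabla g_i(x^0)|/|g_i(x^0)|$.

Take $(x-x^0)/R$ as the variable, divide $f$ by $\Delta$, and divide $g_i$ by $|g_i(x^0)|$. This replaces $L,K,G,\varepsilon$ by $LR^2/\Delta,\ KR^2,\ GR,\ \varepsilon/\Delta$. Until Theorem 3.1 we therefore suppose

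$$x^0=0,\qquad R=\Delta=1,\qquad g_i(0)=-1,\qquad 0<\varepsilon\le1 .$$

The parameters are

$$\mu=\frac1m,\qquad q=40000\ln(2m),\qquad \eta=\frac{\varepsilon}{16q}.$$

The only properties of $q$ that we shall need, apart from its order, are

$$q\ge20000,\qquad \frac{1+\ln(18qm)}{q}\le\frac1{1600}.\tag{2.1}$$

To a multiplier $\lambda>0$ we associate the slack

$$s(\lambda)=\frac\mu\lambda+\eta\left(q+\ln\frac{\mu}{\eta\lambda}\right).$$

This function is convex and decreasing, and it takes all real values.

A "state" of the algorithm consists of the iterate $x$, an auxiliary point $z$, multipliers $\lambda_i>0$ and vectors $a_i\in\mathbb R^n$. A state defines the numbers

$$r_i=-\lambda_is'(\lambda_i)=\frac{\mu}{\lambda_i}+\eta,\qquad w_i=\lambda_ir_i=\mu+\eta\lambda_i,\qquad v_i=\frac{a_i^T(z-x)}{r_i},$$

and the functions of $u\in\mathbb R^n$

$$\ell_i(u)=-s(\lambda_i)+a_i^T(u-x),\qquad h_i(u)=g_i(u)-\ell_i(u),$$

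$$E_i(u)=\exp\frac{q\,h_i(u)}{r_i},\qquad \Psi(u)=\frac1q\sum_iw_iE_i(u).$$

The iterations are grouped in "stages". During a stage, the objective has a fixed weight $\alpha$. Let

$$H=1+6|\nabla f(0)|+18L,\qquad J_1=\lceil\ln(1+4G)\rceil,\qquad J_2=\lceil\log_2(8H/\varepsilon)\rceil .$$

We take $\alpha=0$ in the first $J_1$ stages. In the remaining ones, we take successively $\alpha=2^{-j}\,8/\varepsilon$ for $j=J_2,J_2-1,\dots,0$.

**Step 0:** Set $x=z=0$ and $a_i=\nabla g_i(0)$. Set every $\lambda_i$ equal to the root of $s(\lambda)=1$. Begin the first stage.

**Step 1:** Evaluate the $g_i(x)$, and compute

$$S_0=1+\sqrt{\alpha L}+q\sqrt{K/\eta},\qquad S=\max\Big\{S_0,\ q|v|_\infty,\ q\max_iE_i(x)\Big\},$$

$$\theta=\frac1{100S},\qquad y=x+\theta(z-x).$$

**Step 2:** Evaluate $\nabla f$, the $g_i$ and the $\nabla g_i$ at $y$. Compute

$$\xi_i=\frac{h_i(y)}{r_i},\qquad \omega_i=e^{q\xi_i},\qquad \rho_i=r_i\omega_i\left(\frac{\xi_i}4-\frac1{q^2}\right),$$

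$$b=\nabla\Psi(y)=\sum_i\lambda_i\omega_i\,[\nabla g_i(y)-a_i].$$

**Step 3:** Find $d\in\mathbb R^n$ and $\pi\in\mathbb R^m$ from the linear system

$$d=z-x-\theta\Big[z+\alpha\nabla f(y)+b+\sum_i\pi_ia_i\Big],\tag{2.2}$$

$$a_i^Td=\frac{r_i}{\lambda_i}\pi_i-(r_i+\rho_i),\qquad i=1,\dots,m.\tag{2.3}$$

**Step 4:** Put $\delta_i=\pi_i/\lambda_i-1$, $\ p=x+d-z$, and

$$\gamma=\min\left\{1,\ \frac{S}{q|\delta|_\infty},\ \frac1{|p|}\right\},\qquad t=\gamma\theta,\qquad \kappa_i=\frac{t\omega_i}{1+t\delta_i}.$$

The new state is

$$x^+=x+td,\qquad z^+=z+\gamma p,\qquad \lambda_i^+=\lambda_i(1+t\delta_i),\qquad a_i^+=a_i+\kappa_i[\nabla g_i(y)-a_i].$$

**Step 5:** If the steps $t$ of the present stage add up to less than 2, go to Step 1. Otherwise the stage is finished. Stop and return the iterate if it was the last one; if not, begin the next stage at Step 1.

Write $A=[a_1,\dots,a_m]$. Elimination of $d$ leaves a system for $\pi$ whose matrix is

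$$\theta A^TA+\operatorname{diag}(r_i/\lambda_i).$$

It is positive definite whatever the rank of $A$, and it has the form of the matrix used in [6].

The following remarks may help in reading the proofs.

- The term $r_i+\rho_i$ deflects $d$ towards the interior. It is known before the system is solved, so that one system is enough.

- Equation (2.3) says that $a_i^Td=r_i\delta_i-\rho_i$. A change of slack therefore produces a reaction proportional to its speed. This friction will bound $\sum t|\delta|^2$ by $O(m)$ in a stage. Since $\sum t=O(1)$, only $\tilde O(\sqrt m)$ steps can be shortened.

- The estimates $\pi_i$ may be negative. A negative multiple of a new linearization of $g_i$ would spoil the convexity inequalities on which acceleration rests. For this reason $\pi_i$ acts on the aggregated cut $\ell_i$, whose multiplier $\lambda_i$ stays positive. New gradients enter only with the positive coefficients $\lambda_i\omega_i$.

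- The weight $\omega_i$ grows when $\ell_i$ becomes inaccurate. It both pushes the iterate towards points where the cut is accurate and speeds up the renewal of the cut.

## 3. GLOBAL CONVERGENCE AND NUMBER OF ITERATIONS

A state will be called "regular" if every $\ell_i$ is a cut of $g_i$ and

$$\sum_iw_i+\Psi(x)\le18,\qquad|x|\le6,\qquad|z|\le7.\tag{3.1}$$

The proof has four parts:

i) An iteration from a regular state uses strictly feasible points and produces new cuts.

ii) Such an iteration satisfies an energy inequality.

iii) All the states are regular, and the last iterate is an $\varepsilon$-solution.

iv) The dissipated energy bounds the number of iterations.

In the estimates concerning a single constraint we omit the index $i$.

If $\ell$ is a cut, then $h\ge0$ and $\nabla h$ is $K$-Lipschitz. Minimizing the quadratic upper bound of $h$ gives

$$|\nabla h|^2\le2Kh\quad\text{in }\mathbb R^n.\tag{3.2}$$

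In consequence, $\sqrt h$ is $\sqrt{K/2}$-Lipschitz.

**Lemma 3.1.** *In an iteration from a regular state, the points $x$, $y$ and $x^+$ are strictly feasible. For each constraint and for $x'\in\{x,x^+\}$,*

$$0\le\xi\le\frac1{1600},\qquad |h(x')-h(y)|\le\frac r{5q},\qquad \frac\omega2\le E(x')\le2\omega,\tag{3.3}$$

$$|x'-y|\le14\theta,\qquad K(14\theta)^2\le\frac{r}{50q^2},\qquad14\theta|\nabla h(y)|\le\frac r{5q},\tag{3.4}$$

$$t|\delta|\le\frac1{100q},\qquad t\omega\le\frac1{50q},\qquad|\rho|\le r\omega.\tag{3.5}$$

**Proof.** We have $|z-x|\le13$, $\ \gamma|p|\le1$, and

$$x^+-y=\theta[(\gamma-1)(z-x)+\gamma p].$$

This gives the first inequality of (3.4). The second follows from $S\ge q\sqrt{K/\eta}$ and $\eta\le r$. Hence

$$\big|\sqrt{h(x')}-\sqrt{h(y)}\big|\le\frac{\sqrt r}{10q}.\tag{3.6}$$

Since $w\ge1/m$ and $\Psi(x)\le18$, we have $h(x)/r\le\ln(18qm)/q$. By (2.1) and (3.6), $h\le r$ at the three points $x,y,x^+$. Multiplying (3.6) by $\sqrt{h(x')}+\sqrt{h(y)}\le2\sqrt r$ gives the second inequality of (3.3). The other two follow from it and from (2.1).

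The last inequality of (3.4) follows from the second one and (3.2). Inequalities (3.5) follow from the definitions of $S$, $\gamma$ and $\rho$, because $\omega\le2E(x)$.

Now $w\le18$ implies $\eta\lambda/\mu\le18m$. Thus $q+\ln(\mu/\eta\lambda)\ge1$, that is, $s(\lambda)\ge r$. We also have

$$\ell(x)=-s(\lambda),\qquad\ell(y)=-s(\lambda)+\theta rv,\qquad\ell(x^+)=-s(\lambda)+t(r\delta-\rho).\tag{3.7}$$

By (3.5) and $\theta|v|\le1/(100q)$, these three numbers are less than $-r/2$. By (3.3), $h<r/2$ at the same points. So $g=\ell+h$ is negative there. □

**Lemma 3.2.** *After an iteration from a regular state, $\lambda^+>0$, the function $\ell^+$ is a cut, and*

$$0\le h^+(x^+)\le h(x^+)-t\rho+2rt^2\delta^2.\tag{3.8}$$

**Proof.** Positivity follows from (3.5). For $|\tau|\le1/2$ we have

$$0\le(1+\tau)^{-1}-1+\tau\le2\tau^2,\qquad 0\le\tau-\ln(1+\tau)\le\tau^2.$$

Taking $\tau=t\delta$, we get $0\le s(\lambda^+)-s(\lambda)+tr\delta\le2rt^2\delta^2$. Since $\ell^+(x^+)=-s(\lambda^+)$, (3.7) gives

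$$\ell(x^+)+t\rho-2rt^2\delta^2\le\ell^+(x^+)\le\ell(x^+)+t\rho.\tag{3.9}$$

The left inequality proves the upper bound in (3.8).

Let $\hat\ell$ be the linearization of $g$ at $y$. By (3.5), $t\omega/2\le\kappa\le2t\omega\le1$. Then $(1-\kappa)\ell+\kappa\hat\ell$ is a cut, and it has the same gradient as $\ell^+$. It suffices to compare the two functions at $x^+$. From (3.2) and (3.4),

$$(\hat\ell-\ell)(x^+)=h(y)+\nabla h(y)^T(x^+-y)\ge\frac{h(y)}2-K|x^+-y|^2\ge r\left(\frac\xi2-\frac1{50q^2}\right).$$

Therefore

$$\kappa(\hat\ell-\ell)(x^+)\ge tr\omega\left(\frac\xi4-\frac1{25q^2}\right)\ge t\rho.$$

With the right inequality of (3.9), this gives $\ell^+\le(1-\kappa)\ell+\kappa\hat\ell\le g$. □

The next lemma measures the effect of renewing the cuts and the multipliers.

**Lemma 3.3.** *After an iteration from a regular state, $E_i^+(x^+)\le4\omega_i$ for all $i$, and*

$$\Psi^+(x^+)-\Psi(x^+)\le t\sum_iw_i\left[4\omega_i|\delta_i|\Big(\xi_i+\frac2q\Big)+\frac{4\omega_i^2}{q^2}+8t\omega_i\delta_i^2-\frac{\omega_i^2\xi_i}{16}\right].\tag{3.10}$$

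**Proof.** Put

$$X=t|\delta|(q\xi+2)+\frac{t\omega}q+2qt^2\delta^2,\qquad Y=\frac{qt\omega\xi}4.$$

Both numbers belong to $[0,1]$, by Lemma 3.1. From (3.8), (3.3) and (3.5),

$$0\le\frac{qh^+(x^+)}r\le\frac{qh(x^+)}r-Y+\frac{t\omega}q+2qt^2\delta^2\le q\xi+1.$$

Moreover, $r/r^+$ and $w^+/w$ are at most $1+t|\delta|$. It follows that

$$E^+(x^+)\le E(x^+)e^{X-Y-t|\delta|},\qquad w^+E^+(x^+)\le wE(x^+)e^{X-Y}.$$

The first inequality gives $E^+(x^+)\le e^{6/5}\omega\le4\omega$.

For $X,Y\in[0,1]$ we have

$$e^{X-Y}-1\le(e^X-1)+(e^{-Y}-1)\le2X-Y/2.$$

Using $\omega/2\le E(x^+)\le2\omega$, we obtain

$$w^+E^+(x^+)-wE(x^+)\le w\omega(4X-Y/4).$$

Dividing by $q$ and adding over the constraints gives (3.10). □

We now define the energy of a state with respect to a point $u$. Let

$$\varphi(x)=\alpha f(x)+\tfrac12|x|^2,\qquad P=\sum_i\lambda_ia_i,$$

$$V(u)=5+\tfrac12|z-u|^2+\varphi(x)-\varphi(u)+P^T(x-u)+\Psi(x).$$

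**Lemma 3.4.** *An iteration from a regular state verifies, for the current $\alpha$ and all $u\in\mathbb R^n$,*

$$V^+(u)-6\le(1-t)\,[V(u)-6]-D,\tag{3.11}$$

*where*

$$D=\frac\gamma4|p|^2+\frac tm\left(\frac{|\delta|^2}4+\frac{|\omega|^2}{128q}\right).$$

**Proof.** Put

$$\tilde z=x+d=z+p,\qquad\tilde x=x+\theta d=y+\theta p,\qquad Q=b+\sum_i\lambda_i\delta_ia_i.$$

Step 4 and equation (2.2) give

$$P^+=P+tQ,\qquad p=-\theta\,[\,z-y+\nabla\varphi(y)+P+Q\,].\tag{3.12}$$

*a) The functions $\varphi$ and $\Psi$.* The point $\tilde x$ may be far from $y$, so we first truncate the exponentials. Let $\chi_i$ coincide with the exponential up to the argument $q\xi_i+1/2$, and with its tangent line beyond. Define

$$\tilde\Psi=\frac1q\sum_iw_i\,\chi_i(qh_i/r_i).$$

This function is convex. By (3.3), it coincides with $\Psi$ near $x$, $y$ and $x^+$.

The gradient of its $i$-th term is $\lambda_i\chi_i'\nabla h_i$. Both $\chi_i'$ and $\chi_i''$ are bounded by $2\omega_i$. The factor $\chi_i''$ vanishes unless $h_i\le r_i/4$, in which case $|\nabla h_i|^2\le Kr_i/2$. This gradient is therefore Lipschitz with constant

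$$2\lambda_i\omega_iK(1+q/2)\le2qKw_i\omega_i/\eta.$$

Since $\sum w_i\omega_i\le2q\Psi(x)\le36q$, the gradient of $F=\varphi+\tilde\Psi$ is Lipschitz with constant

$$1+\alpha L+72q^2K/\eta\le72S^2\le1/(4\theta^2).$$

Hence

$$F(\tilde x)\le F(y)+\nabla F(y)^T(\tilde x-y)+|p|^2/8.$$

The linearization of $\tilde\Psi$ at $y$, evaluated at $\tilde x$, is at most $\Psi(x)+\theta b^Td$. For the linearization of $\varphi$, write $\tilde x=(1-\theta)x+\theta u+\theta(\tilde z-u)$. By strong convexity, its value at $\tilde x$ is at most

$$(1-\theta)\varphi(x)+\theta\Big[\varphi(u)-\tfrac12|u-y|^2+\nabla\varphi(y)^T(\tilde z-u)\Big].$$

As $x^+=(1-\gamma)x+\gamma\tilde x$ and $F$ is convex, we deduce

$$F(x^+)-F(x)\le t\Big[\varphi(u)-\varphi(x)-\tfrac12|u-y|^2+\nabla\varphi(y)^T(\tilde z-u)+b^Td\Big]+\frac\gamma8|p|^2.\tag{3.13}$$

*b) The auxiliary point.* Convexity of the squared norm gives

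$$\tfrac12|z^+-u|^2-\tfrac12|z-u|^2\le\gamma\big[p^T(\tilde z-u)-\tfrac12|p|^2\big].$$

Writing $\tilde z-u=(z-u)+p$, we also have

$$-(z-y)^T(\tilde z-u)\le\tfrac12|u-y|^2-\tfrac12|z-u|^2+\tfrac12|p|^2.$$

By (3.12), the variation of $\frac12|z-u|^2$ is then at most

$$t\Big[\tfrac12|u-y|^2-\tfrac12|z-u|^2-(\nabla\varphi(y)+P+Q)^T(\tilde z-u)\Big]-\frac{\gamma(1-\theta)}2|p|^2.\tag{3.14}$$

*c) The bilinear term.* Expanding the product, we find

$$(P^+)^T(x^+-u)-P^T(x-u)=t\big[(P+Q)^T(\tilde z-u)-P^T(x-u)-(1-t)Q^Td\big].\tag{3.15}$$

By (2.3),

$$Q^Td=b^Td+\sum_i(w_i\delta_i^2-\lambda_i\delta_i\rho_i).$$

*d) The balance.* The sum of the bounds (3.13), (3.14) and (3.15) is at most

$$-t[V(u)-5]-\frac\gamma4|p|^2+t\Big[\Psi(x)+t\,b^Td-(1-t)\sum_i(w_i\delta_i^2-\lambda_i\delta_i\rho_i)\Big].$$

From (3.3) and (3.4),

$$\Psi(x)\le\frac2q\sum_iw_i\omega_i,\qquad t\,b^Td=\sum_i\lambda_i\omega_i\nabla h_i(y)^T(x^+-x)\le\frac1q\sum_iw_i\omega_i.$$

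Also $|\lambda\delta\rho|\le w\omega|\delta|(\xi+2/q)$. Adding (3.10), we obtain

$$V^+(u)-V(u)\le-t[V(u)-5]-\frac\gamma4|p|^2+t\sum_iw_iZ_i,$$

where, for each constraint,

$$Z=-(1-t-8t\omega)\delta^2+5\omega|\delta|\Big(\xi+\frac2q\Big)+\frac{4\omega^2}{q^2}+\frac{3\omega}q-\frac{\omega^2\xi}{16}.$$

We have $1-t-8t\omega\ge1/2$. Since $\xi\le1/1600$,

$$5\omega|\delta|\Big(\xi+\frac2q\Big)\le\frac{\delta^2}4+50\omega^2\xi^2+\frac{200\omega^2}{q^2}\le\frac{\delta^2}4+\frac{\omega^2\xi}{32}+\frac{200\omega^2}{q^2}.$$

Furthermore, $q\omega^2\xi=\omega^2\ln\omega\ge\omega^2-\omega$, and $204/q\le1/64$. In consequence,

$$Z\le-\frac{\delta^2}4-\frac{\omega^2}{64q}+\frac{4\omega}q\le-\frac{\delta^2}4-\frac{\omega^2}{128q}+\frac{512}q.$$

Finally, $w_i\ge1/m$ and $(512/q)\sum w_i\le1$. This proves (3.11). □

We shall call $u$ "admissible" for the weight $\alpha$ if

$$|u|\le1,\qquad g_i(u)\le-2q\eta\ \text{ for all }i,\qquad\alpha[f(u)-f^*]\le1.$$

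Recall that $2q\eta=\varepsilon/8$. The origin is admissible for $\alpha=0$. By convexity, the point

$$u^*=(1-\varepsilon/8)\,x^*$$

is admissible for all the weights used by the algorithm.

**Lemma 3.5.** *Suppose that the $\ell_i$ are cuts, that $x\in\Omega$, and that $u$ is admissible. Then*

$$V(u)\ge\tfrac12|z-u|^2+\tfrac12|x|^2+\sum_iw_i+\Psi(x)+\alpha[f(x)-f^*].\tag{3.16}$$

*In particular $V(u)\ge0$, and the state is regular if $V(u)\le18$.*

**Proof.** For each constraint, $a^T(x-u)=\ell(x)-\ell(u)\ge2q\eta-s(\lambda)$. Using $\ln\tau\le\tau$, we get

$$\lambda a^T(x-u)\ge q\eta\lambda-\mu-\eta\lambda\ln\frac\mu{\eta\lambda}\ge q\eta\lambda-2\mu\ge w-3\mu.$$

Thus $P^T(x-u)\ge\sum w_i-3$. On the other hand, $\varphi(u)\le\alpha f^*+3/2$. Substitution in the definition of $V$ gives (3.16). All the terms on its right side are nonnegative, so $V(u)\le18$ implies (3.1). □

**Lemma 3.6.** *All the states generated by the algorithm are regular. In each stage,*

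$$\sum t\le3,\qquad\sum D\le36.\tag{3.17}$$

*If the algorithm stops, it returns an $\varepsilon$-solution.*

**Proof.** Suppose that a stage begins at a regular state, with $V(u)\le18$ for an admissible $u$. By Lemmas 3.1, 3.2 and 3.4, the next state has a strictly feasible iterate, valid cuts and $V(u)\le18$. By Lemma 3.5 it is regular. Induction extends this to the whole stage.

Step 5 gives $\sum t\le3$. As $V(u)\ge0$, (3.11) implies $D\le V(u)-V^+(u)+6t$, and (3.17) follows. If the stage is completed, the product of the factors $1-t$ is at most $e^{-2}$. It therefore ends with

$$V(u)\le6+12e^{-2}<8.\tag{3.18}$$

It remains to verify the supposition at the beginning of each stage.

In Step 0, the $\ell_i$ are the linearizations at the origin, so $E_i(0)=1$. The initial multiplier verifies $1=s(\lambda)\le2\mu/\lambda+1/2$, whence $\lambda\le4\mu$. It follows that

$$\sum_i w_i\le2,\qquad\Psi(0)\le1,\qquad|P|\le4G.$$

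The initial state is regular. For $\alpha=0$ it verifies $V(0)\le6$ and $V(u^*)\le6+4G$.

In the first $J_1$ stages we apply the preceding argument with $u=0$. The states being regular, (3.11) also holds for $u^*$. At the end of these stages,

$$V(u^*)\le6+4Ge^{-2J_1}\le7.$$

From then on we use $u=u^*$. Since $|x|\le6$, we have $f(x)-f(u^*)\le f(x)-f^*\le H$. The first positive weight is at most $1/H$, so its introduction increases $V(u^*)$ by at most 1.

Each later doubling of $\alpha$ increases $V(u^*)$ by $\alpha[f(x)-f(u^*)]$, where $\alpha$ is the old weight. By (3.16) and (3.18), this is at most 8. All these stages thus begin with $V(u^*)\le16$.

At the end of the last stage, (3.16) and (3.18) give $(8/\varepsilon)[f(x)-f^*]\le8$. □

**Lemma 3.7.** *The algorithm stops. If $J=J_1+J_2+1$ is the number of stages, the number of iterations is at most*

$$C\left[\sqrt{L/\varepsilon}+Jq^{3/2}\big(\sqrt m+\sqrt{K/\varepsilon}\big)\right].$$

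**Proof.** Put $B=q(|\delta|_\infty+|\omega|_\infty)$. By (3.17), in each stage,

$$\sum\gamma|p|^2\le144,\qquad\sum t|\delta|^2\le144m,\qquad\sum t|\omega|^2\le4608\,qm.$$

As $\sum t\le3$, the Cauchy–Schwarz inequality gives

$$\sum tB\le140\,q^{3/2}\sqrt m.\tag{3.19}$$

Call an iteration "quiet" if $\gamma=1$ and $B\le S/8$. Any other iteration falls in one of three cases:

- $\gamma=1/|p|<1$, and then $\gamma|p|^2>1$;
- $\gamma=S/(q|\delta|_\infty)$, and then $tB\ge1/100$;
- $\gamma=1$ and $B>S/8$, and then $tB>1/800$.

A stage therefore contains at most $N_1=144+112000\,q^{3/2}\sqrt m$ iterations that are not quiet.

To count the quiet ones, we follow the variation of $S$. We have

$$z^+-x^+=(1-\gamma)(z-x)+(\gamma-t)d.$$

By (2.3) and (3.5),

$$|a_i^T(z^+-x^+)|\le r_i\big[(1-\gamma)|v_i|+\gamma|\delta_i|+\omega_i\big].$$

The new state is regular, so $|z^+-x^+|\le13$. Since $\kappa_i\le2\theta\omega_i$, (3.4) gives

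$$|(a_i^+-a_i)^T(z^+-x^+)|\le r_i\omega_i.$$

Using $r_i^+\ge r_i/2$, and recalling Lemma 3.3, we obtain

$$|v_i^+|\le2\big[(1-\gamma)|v_i|+\gamma|\delta_i|+2\omega_i\big],\qquad E_i^+(x^+)\le4\omega_i.$$

Now $q|v_i|\le S$, $\ q\gamma|\delta_i|\le S$ and $q\omega_i\le2S$. For an unchanged $\alpha$, it follows that

$$S^+\le16S\ \text{ in every iteration},\qquad S^+\le\max\{S_0,S/2\}\ \text{ in a quiet one}.$$

Consider the nonnegative number $\log_2(S/S_0)$, which is initially at most $\log_2q$. A change of stage does not increase it, because $S_0$ does not decrease. An iteration that is not quiet increases it by at most 4. A quiet iteration does not increase it, and reduces it by at least 1 when $S>2S_0$. The whole run thus contains at most $\log_2q+4JN_1$ quiet iterations with $S>2S_0$.

A quiet iteration with $S\le2S_0$ has $t\ge1/(200S_0)$. A stage contains at most $600S_0$ of these.

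These bounds hold for every finite initial part of the run. The run is then finite, and its length is at most

$$\log_2q+5JN_1+600\sum_{\text{stages}}S_0.$$

The positive weights form a geometric progression ending at $8/\varepsilon$, so $\sum\sqrt{\alpha L}\le C\sqrt{L/\varepsilon}$. Finally, $q\sqrt{K/\eta}=4q^{3/2}\sqrt{K/\varepsilon}$. □

We can now state the result in the original variables.

**Theorem 3.1.** *Let $f$ and the $g_i$ be convex and verify the hypotheses at the beginning of Section 2. Put*

$$\Gamma=2+GR+\frac{\Delta+R|\nabla f(x^0)|+LR^2}{\varepsilon}.$$

*The algorithm returns an $\varepsilon$-solution of (1.1) after at most*

$$C\left[R\sqrt{\frac L\varepsilon}+(\ln2m)^{3/2}\left(\sqrt m+R\sqrt{\frac{K\Delta}\varepsilon}\right)\ln\Gamma\right]\tag{3.20}$$

*iterations, where $C$ is an absolute constant. Each iteration evaluates the gradients at one point and the constraint values at two points, and solves one linear system (2.2)–(2.3). All these points are strictly feasible.*

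**Proof.** Lemmas 3.1 and 3.6 give the feasibility and the accuracy. Undoing the normalization in Lemma 3.7, and observing that $J\le C\ln\Gamma$, we get (3.20). □

For linear constraints we can take $K=0$. The bound is then the unconstrained accelerated bound, with no logarithmic factor, plus $C\sqrt m\,(\ln 2m)^{3/2}\ln\Gamma$.

## 4. STRONG CONVEXITY AND EQUALITY CONSTRAINTS

When the objective is strongly convex, the algorithm can be restarted with decreasing radii. Before each restart, the iterate is moved slightly towards $x^0$, so that the product $K\Delta$ stays bounded.

**Theorem 4.1.** *Suppose, in addition, that $f$ is strongly convex with modulus $\sigma>0$ and that $\varepsilon<\Delta$. Compute $\Gamma$ with $R=2\sqrt{\Delta/\sigma}$. An $\varepsilon$-solution can be obtained with at most*

$$C\left[\sqrt{\frac L\sigma}+(\ln2m)^{3/2}\left(\sqrt m+\sqrt{\frac{K\Delta}\sigma}\right)\ln\Big(\Gamma+\frac{K\Delta}\sigma\Big)\right]\left\lceil\log_2\frac\Delta\varepsilon\right\rceil$$

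*iterations of the same kind, all the evaluations being made at strictly feasible points.*

**Proof.** Let $\Delta_j=2^{-j}\Delta$. Suppose that we have $x^j\in\Omega$ with $f(x^j)-f^*\le\Delta_j$, which is true for $j=0$. Put

$$\bar x^j=(1-2^{-j})x^j+2^{-j}x^0.$$

By convexity,

$$g_i(\bar x^j)\le2^{-j}g_i(x^0)<0,\qquad f(\bar x^j)-f^*\le2\Delta_j.$$

Strong convexity gives $|\bar x^j-x^*|\le R_j=2\sqrt{\Delta_j/\sigma}$.

We obtain $x^{j+1}$ by applying Theorem 3.1 from $\bar x^j$, with $R,\Delta,K,\varepsilon$ replaced by $R_j,\ 2\Delta_j,\ 2^jK,\ \Delta_j/2$. The two curvature terms of (3.20) become $\sqrt{8L/\sigma}$ and $4\sqrt{K\Delta/\sigma}$.

We need only the indices $j<\lceil\log_2(\Delta/\varepsilon)\rceil$, for which $2^j\le\Delta/\varepsilon$. Since $|\bar x^j-x^0|\le2R$, the new value of $G$ is at most $2^j(G+2KR)$, and $|\nabla f(\bar x^j)|\le|\nabla f(x^0)|+2LR$. The last logarithm in (3.20) is therefore at most $C\ln(\Gamma+K\Delta/\sigma)$. Adding over $j$ proves the theorem. □

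Suppose now that linear equality constraints $Mx=Mx^0$ are added to (1.1). Theorems 3.1 and 4.1 apply in the affine space that they define.

No basis of this space is needed. It suffices to add a term $M^T\nu$ inside the bracket of (2.2), with $\nu$ unknown, and to append the equations $Md=0$. Indeed, this projects the bracket on the kernel of $M$, while (2.3) and the definition of $v$ only involve products of the $a_i$ with vectors of that kernel. The number of equalities does not enter the bounds.

## 5. COMPARISON WITH OTHER METHODS

Table 5.1 collects bounds for convex problems. Logarithms and the constants of the problem are omitted, and in the third line we show only the dependence on $\varepsilon$.

| Method | Derivative evaluations | Algebraic work | Evaluation points |
|---|---|---|---|
| Zhang and Lan [19], with subproblems solved by path following | $\varepsilon^{-1/2}$ gradients | $\sqrt m\cdot\varepsilon^{-1/2}$ linear systems | may be infeasible |
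| Zhang and Lan [19], with a first order inner method | $\varepsilon^{-1/2}$ gradients | $\varepsilon^{-1}$ matrix-vector products | may be infeasible |
| Hinder and Ye [8] | $\varepsilon^{-2/3}$ gradients and Hessians | $\varepsilon^{-2/3}$ trust region subproblems | strictly feasible |
| Theorem 3.1 | $\sqrt m+\varepsilon^{-1/2}$ gradients | $\sqrt m+\varepsilon^{-1/2}$ linear systems | strictly feasible |

*Table 5.1*

When the second term of (1.2) dominates, the algorithm has the optimal order in $\varepsilon$ for the number of gradients, up to logarithms, with one linear system per gradient. When the problem is linear, it recovers the $\sqrt m$ bound of [17], again up to logarithms. The gain over nested methods is largest when the two terms are equal, where the bound on the number of systems is reduced to about its square root.

The comparison is not favourable in every regime. Matrix-vector products are cheaper than linear systems. The constant in [19] involves the optimal multipliers, and it may be smaller than our Slater estimate $K\Delta$. For linear programs, Lee and Sidford [10] replace $\sqrt m$ by $\sqrt n$ with a randomized method. We have not obtained that refinement, which matters when $m$ is much larger than $n$.

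The result does not cover nonconvex problems, and the values of $f$ need not decrease monotonically. The numerical constants were chosen to make the inequalities easy to verify. They are far too cautious for computation, and we report no numerical tests.
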